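# Restless Bandits with Average Reward: A One-Step Proof for Follow-the-Virtual-Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Xie, Chen and Wang showed that their Follow-the-Virtual-Advice policy has an $O(1/\sqrt N)$ optimality gap for average-reward restless bandits with $N$ arms. Their proof cuts trajectories into disagreement periods and applies Little's law, with auxiliary exponential timers in continuous time. We replace this argument with a single telescoping inequality, the same in discrete and continuous time. We obtain both of their theorems under the same assumptions, for every tie-breaking rule. The constants are also the same, once the discrete-time synchronization time is defined in one boundary case as their own proof requires. An example shows that the discrete-time bound is false without this correction.

## 1 Introduction

In a restless bandit (RB) problem [Whi88], a controller runs $N$ two-action Markov decision processes, called arms, and must activate a fixed fraction of them at all times. The *optimality gap* of a policy is the amount by which its long-run reward per arm falls short of the best possible.

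**Prior work and the use of Little's law.** Classical guarantees for index and priority policies assume that the mean-field dynamics has a global attractor [WW90, Ver16]. Hong, Xie, Chen and Wang [HXCW23] removed this assumption with the policy Follow-the-Virtual-Advice (FTVA), in which each arm imitates a simulated copy of itself whenever the budget permits. They proved an $O(1/\sqrt N)$ gap for unichain arms, under an additional Synchronization Assumption (SA) in discrete time.

The main work in their proof is to count the arms that differ from their copies. They define disagreement events and periods, bound the rate of the events and the mean length of the periods, and apply Little's law in steady state. In continuous time they redefine these objects using auxiliary timers and repeat the argument. We know of no other proof of these theorems.

**Our contributions.** We count the same arms with one inequality, (6) below, which is the first-step equation for a mean hitting time. Table 1 shows what it replaces.

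| | [HXCW23] | This paper |
|---|---|---|
| Discrete time | Disagreement events, periods and Little's law (Lemmas 2 and 4) | Inequality (6) |
| Continuous time | Exponential timers, new events and periods, and Little's law (Lemmas 7–10) | Inequality (6) again |
| Steady state of the $N$-armed system | Used | Not used |
| Conclusion | Long-run bound | Bound for every number of steps |

*Table 1: Ingredients of the two proofs. Both also use the independence of the simulated arms and the variance of a binomial variable.*

We also correct one definition. As printed in [HXCW23], the discrete-time synchronization time is zero when two arms start in the same state with different actions. The proof there treats it as the time these arms need to agree again, and we adopt that meaning. Proposition 1 shows that the literal reading makes the theorem false in general, although it remains true whenever the printed constant is at least 4. The proofs of the theorems do not use this proposition.

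**Intuitions.** Give each arm a potential equal to the expected time it would need to rejoin its copy if the budget never interfered again. Each step of disagreement spends one unit of potential on average. Potential is added only when the budget overrides an action. There are $O(\sqrt N)$ overrides per step and each adds a bounded amount, so only $O(\sqrt N)$ arms can disagree on average.

**Other related work.** The technique is classical, and our contribution is its application to FTVA. Mean hitting times are standard Lyapunov functions [MT09, Chapter 11]. Charging each deviation from a reference policy its effect on the cost-to-go is the idea of the performance difference lemma [KL02] and of the imitation-learning bound in [RGB11]. Bordewich, Dyer and Karpinski [BDK05] replace stopping-time arguments by one-step arguments in path coupling. Johndrow and Mattingly [JM17] bound how often a chain and its perturbation disagree, under a Doeblin-type condition.

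Later papers on average-reward problems weaken the assumptions or enlarge the model [HXCW24, GA24, GN25, ZHW25], or obtain smaller gaps under more structure [HZXCW26]. Several use Lyapunov functions, but they analyze policies other than FTVA. See [BZ25] for related finite-horizon bounds.

**Paper organization.** Sections 2 and 3 describe the problem and the policy. Sections 4 and 5 state the results in discrete and continuous time, and Section 6 concludes. Appendices A and B prove the two theorems. Appendix C treats the printed definition.

## 2 Problem Setup

Each arm has a finite state space $\mathbb S$, actions $\{0,1\}$, a transition kernel $P(s,a,s')$ and rewards $r(s,a)$. Put $r_{\max}=\max_{s,a}|r(s,a)|$. We assume that an arm is *unichain*: every stationary policy, randomized or not, induces a chain with one recurrent class.

Arm $i$ has state $S_i(t)$ and action $A_i(t)$. Given the states and actions, the arms move independently. A policy $\pi$ must satisfy $\sum_iA_i(t)=\alpha N$ at every step, where $\alpha\in(0,1)$ and $\alpha N$ is an integer. For arbitrary fixed initial states, its value is

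$$
V_N^\pi=\liminf_{T\to\infty}\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\,r(S_i(t),A_i(t)). \tag{1}
$$

The optimal value is $V_N^*=\sup_\pi V_N^\pi$.

## 3 Follow-the-Virtual-Advice

This section recalls the framework of [HXCW23].

### 3.1 Single-armed problem

A stationary single-armed policy $\bar\pi(a\mid s)$ has a unique stationary state-action law $y$. Write $\mu$ for its state marginal and $V_1^{\bar\pi}=\sum_{s,a}y(s,a)r(s,a)$ for its value. As in [HXCW23], the input to FTVA must meet the budget on average, that is, $\sum_sy(s,1)=\alpha$. We call such a policy *feasible*. A feasible policy $\bar\pi^*$ of largest value is *optimal*.

The laws of feasible policies are exactly the probability vectors $y$ with

$$
\sum_sy(s,1)=\alpha,\qquad \sum_{s',a}y(s',a)P(s',a,s)=\sum_ay(s,a)\quad(s\in\mathbb S).
$$

Indeed, such a $y$ is stationary for the policy $\bar\pi(a\mid s)\propto y(s,a)$, defined arbitrarily at states of mass zero.

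Under any $N$-armed policy, the expected state-action frequencies over all arms and the first $T$ steps satisfy these equations up to an error of $1/T$. Their limit points satisfy them exactly. This gives the standard relaxation bound $V_N^*\le V_1^{\bar\pi^*}$.

### 3.2 The $N$-armed policy

$\mathrm{FTVA}(\bar\pi)$ keeps a *virtual state* $\hat S_i(t)$ for each arm. The initial virtual states are i.i.d. with law $\mu$. Each step has three stages.

1. **Advice.** Draw virtual actions $\hat A_i(t)\sim\bar\pi(\cdot\mid\hat S_i(t))$ independently.
2. **Rounding.** Form the real actions by flipping exactly $D(t)=|\sum_i\hat A_i(t)-\alpha N|$ of the advised actions, so that the budget is met. The arms with $A_i(t)\ne\hat A_i(t)$ are *overridden*. Any tie-breaking rule may select them, including a randomized or history-dependent one.
3. **Transition.** The real states move according to $P$. If $(S_i(t),A_i(t))=(\hat S_i(t),\hat A_i(t))$, set $\hat S_i(t+1)=S_i(t+1)$. Otherwise draw $\hat S_i(t+1)\sim P(\hat S_i(t),\hat A_i(t),\cdot)$ independently.

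We call a tuple $x=(s,a,\hat s,\hat a)$ a *configuration*. It is *good* if $(s,a)=(\hat s,\hat a)$ and *bad* otherwise. An arm is good or bad according to its configuration. The *conversion loss* is $V_1^{\bar\pi}-V_N^{\mathrm{FTVA}(\bar\pi)}$.

## 4 Theoretical result on optimality gap

### 4.1 Synchronization Assumption

The *leader-and-follower system* is the Markov chain on configurations that one arm would follow if no further rounding occurred. The virtual arm is the leader and the real arm is the follower. In one step, the two states move as in stage 3. Then one action is drawn from $\bar\pi$ at the new virtual state and given to both arms.

Write $K$ for the transition matrix of this chain. Under $K$, good configurations lead only to good configurations. Let $\tau(x)$ be the first time $t\ge0$ at which the chain started from $x$ is good.

**Assumption 1 (SA).** $\bar\tau:=\max_x\mathbb E\,\tau(x)<\infty$.

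*Remark 1.* Section 4.1 of [HXCW23] prints instead the first time $\tau^\circ(x)\ge 0$ at which the two *states* agree. Since the actions agree from time 1 onward, $\tau^\circ(x)=\tau(x)$ except when $s=\hat s$ and $a\ne\hat a$. In that case $\tau^\circ(x)=0$. Lemma 4 of that paper uses this time to bound a disagreement period of length at least one, so the time it needs is $\tau$.

Put $\bar\tau^\circ=\max_x\mathbb E\,\tau^\circ(x)$. Taking one step from an exceptional configuration gives

$$
\bar\tau^\circ\le\bar\tau\le\bar\tau^\circ+1. \tag{2}
$$

In particular, SA is the same assumption under either definition.

### 4.2 Bounds on conversion loss and optimality gap

**Theorem 1** ([HXCW23, Theorem 1], read as in Remark 1). *Let $\bar\pi$ be a feasible single-armed policy satisfying SA. For every $N$, all initial states and every tie-breaking rule,*

$$
V_1^{\bar\pi}-V_N^{\mathrm{FTVA}(\bar\pi)}\le\frac{r_{\max}\bar\tau}{\sqrt N}. \tag{3}
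$$

*If $\bar\pi$ is optimal, the optimality gap $V_N^*-V_N^{\mathrm{FTVA}(\bar\pi)}$ obeys the same bound.*

**Proof sketch.** Track $H(x)=\mathbb E\,\tau(x)$ along each arm. The transition and advice stages together lower the mean of $H$ by exactly the probability that the arm is bad. Rounding raises $H$ by at most $\bar\tau$, and affects at most $\sqrt N/2$ arms in expectation. Summing over time gives (3). Appendix A contains the complete proof.

The next result explains why Theorem 1 must be stated with $\bar\tau$.

**Proposition 1.**

*(a) If $\bar\tau^\circ\ge4$, then (3) also holds with $\bar\tau^\circ$ in place of $\bar\tau$.*

*(b) There are a unichain arm, an optimal policy satisfying SA and a tie-breaking rule for which (3), with $\bar\tau^\circ$ in place of $\bar\tau$, fails for all large even $N$.*

## 5 Continuous-time restless bandits

**Problem setup.** An arm now jumps from $s$ to $s'\ne s$ at rate $G(s,a,s')$ and earns reward at rate $r(s,a)$. Set $G(s,a,s)=-\sum_{s'\ne s}G(s,a,s')$ and $g_{\max}=\max_{s,a}|G(s,a,s)|$. Arms are again unichain, the budget holds at every instant, and the time sum in (1) becomes an integral. We assume $g_{\max}>0$, since otherwise there is only one state and the loss is zero.

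**Single-armed problem.** A policy $\bar\pi$ induces the generator $G_{\bar\pi}(s,s')=\sum_a\bar\pi(a\mid s)G(s,a,s')$, and $\mu G_{\bar\pi}=0$. Section 3.1 applies with the balance equations $\sum_{s',a}y(s',a)G(s',a,s)=0$. Averages over $[0,T]$ satisfy these up to $1/T$ by the forward equation, so again $V_N^*\le V_1^{\bar\pi^*}$.

**The policy.** $\text{FTVA-CT}(\bar\pi)$ starts from i.i.d. virtual states with law $\mu$. It performs the advice and rounding stages at epochs $0=t_0<t_1<\cdots$ and holds all actions fixed between epochs. The virtual state of a good arm jumps together with its real state. That of a bad arm jumps independently, at rates $G(\hat S_i,\hat A_i,\cdot)$. Every jump starts a new epoch, and epochs without a jump are added to bring the total rate to $\Lambda=2Ng_{\max}$.

**Conversion loss and optimality gap.** In the leader-and-follower system, the common action is likewise redrawn at each epoch. The states $(s,\hat s)$ then form a continuous-time Markov chain. While $s\ne\hat s$, the leader jumps at rates $G_{\bar\pi}(\hat s,\cdot)$ and the follower separately at rates $\sum_a\bar\pi(a\mid\hat s)G(s,a,\cdot)$.

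Let $h(s,\hat s)$ be the expected time until the states agree, and put $\bar\tau_{\rm ct}=\max h$. This is the constant of [HXCW23], with no correction. It is always finite (Lemma 2).

**Theorem 2** ([HXCW23, Theorem 2]). *Let $\bar\pi$ be any feasible single-armed policy. For every $N$, all initial states and every tie-breaking rule,*

$$
V_1^{\bar\pi}-V_N^{\text{FTVA-CT}(\bar\pi)}\le\frac{r_{\max}(1+2g_{\max}\bar\tau_{\rm ct})}{\sqrt N}. \tag{4}
$$

*If $\bar\pi$ is optimal, the optimality gap obeys the same bound.*

## 6 Conclusion

The conversion loss of FTVA is at most $r_{\max}C/\sqrt N$, where $C$ is the most that one override can add to the expected number of steps before synchronization. Theorem 1 follows from $C\le\bar\tau$, and Theorem 2 from $C\le1+2g_{\max}\bar\tau_{\rm ct}$.

# Appendices

## A Proofs for discrete-time RBs

We first check, as in [HXCW23], that rounding does not disturb the virtual arms.

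**Lemma 1.** *For every $t$, the pairs $(\hat S_i(t),\hat A_i(t))$, $1\le i\le N$, are i.i.d. with law $y$.*

*Proof.* This holds at $t=0$. Given the history through the rounding at time $t$, the next virtual states are independent with laws $P(\hat S_i(t),\hat A_i(t),\cdot)$. A bad arm samples from this law, and a good arm copies a real transition with the same law. Since $y$ is stationary, the claim follows by induction. ∎

Hence each virtual arm has mean reward $V_1^{\bar\pi}$, and $\sum_i\hat A_i(t)$ is $\mathrm{Binomial}(N,\alpha)$. The mean number of overrides per step is therefore a constant $d_N=\mathbb E D(t)$. By Cauchy–Schwarz, $d_N\le\sqrt{N\alpha(1-\alpha)}\le\sqrt N/2$.

*Proof of Theorem 1.* Let $H(x)=\mathbb E\,\tau(x)$, which is finite by SA. Conditioning on the first step gives

$$
H(x)=\mathbf 1\{x\text{ is bad}\}+\sum_{x'}K(x,x')H(x'). \tag{5}
$$

For good $x$, both sides vanish. The most that an override can add to $H$ is

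$$
C=\max_{s,a,\hat s,\hat a}\big[H(s,a,\hat s,\hat a)-H(s,\hat a,\hat s,\hat a)\big].
$$

Write the configurations of arm $i$ before and after rounding as

$$
Y_i(t)=(S_i,\hat A_i,\hat S_i,\hat A_i)(t),\qquad X_i(t)=(S_i,A_i,\hat S_i,\hat A_i)(t).
$$

They are equal unless the arm is overridden. No rounding occurs between $X_i(t)$ and $Y_i(t+1)$, so the law of $Y_i(t+1)$ given $X_i(t)$ is $K(X_i(t),\cdot)$. Thus (5) gives

$$
\boxed{\;\mathbb P(X_i(t)\text{ is bad})+\mathbb E H(Y_i(t+1))=\mathbb E H(X_i(t))\le\mathbb E H(Y_i(t))+C\,\mathbb P\big(A_i(t)\ne\hat A_i(t)\big).\;} \tag{6}
$$

Sum over $i$ and $t<T$. The terms in $H$ telescope and $H\ge0$, so

$$
\sum_{t<T}\sum_i\mathbb P(X_i(t)\text{ is bad})\le CTd_N+N\max H.
$$

The real and virtual rewards are equal on a good arm and differ by at most $2r_{\max}$ on a bad one. Therefore

$$
\Big|V_1^{\bar\pi}-\frac1{NT}\sum_{t<T}\sum_i\mathbb E\,r(S_i(t),A_i(t))\Big|\le2r_{\max}\Big(\frac{Cd_N}{N}+\frac{\max H}{T}\Big). \tag{7}
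$$

Since $0\le H\le\bar\tau$, we have $C\le\bar\tau$. Using $d_N\le\sqrt N/2$ and letting $T\to\infty$ proves (3). The bound on the optimality gap follows from $V_N^*\le V_1^{\bar\pi^*}$. ∎

## B Proofs for continuous-time RBs

### B.1 Preliminary: finite synchronization time

The following argument shortens that of [HXCW23, Lemma 5].

**Lemma 2.** $\bar\tau_{\rm ct}<\infty$.

*Proof.* The chain of pairs is finite, so it suffices to show that every $(s,\hat s)$ can reach the diagonal. Choose $a$ with $\bar\pi(a\mid\hat s)>0$. Let $F$ be the set of states reachable from $s$ under the constant action $a$. Let $L$ be the set reachable from $\hat s$ under $\bar\pi$.

If $F$ and $L$ were disjoint, both would be closed under the policy that plays $a$ on $F$ and $\bar\pi$ elsewhere. This contradicts the unichain assumption, so there is a state $z\in F\cap L$. The follower can travel to $z$ while the leader waits at $\hat s$. The leader can then travel to $z$ while the follower waits. The two meet by the end of this path. ∎

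### B.2 Proof of Theorem 2

We apply (7) with epochs as the steps.

*Virtual arms.* Whether arm $i$ is good or bad, the next epoch moves $\hat S_i$ to $s'\ne\hat S_i$ with probability $G(\hat S_i,\hat A_i,s')/\Lambda$. At most one virtual state moves. Averaging over the advice, the vector of virtual states has transition matrix $I+\Lambda^{-1}\sum_iG_{\bar\pi}^{(i)}$, where $G_{\bar\pi}^{(i)}$ acts on coordinate $i$. This matrix preserves $\mu^{\otimes N}$ because $\mu G_{\bar\pi}=0$. So Lemma 1 holds at every epoch.

*Cost of an override.* Let $K$ now be the transition matrix from an arm's configuration after rounding to its configuration before the next rounding. Let $H$ be the expected number of $K$-steps to reach a good configuration. After the first step, the pair of states follows the leader-and-follower chain uniformized at rate $\Lambda$. Hence

$$
H(x)=\mathbf 1\{x\text{ is bad}\}+\Lambda\,\mathbb E_x\,h(S',\hat S'),
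$$

where $(S',\hat S')$ is the pair one epoch after $x$. By Lemma 2, $H$ is finite, so (5)–(7) hold as before.

Whatever the two actions are, $(S',\hat S')=(s,\hat s)$ with probability at least $1-2g_{\max}/\Lambda$. Since $0\le h\le\bar\tau_{\rm ct}$, changing the real action changes $\mathbb E_x\,h(S',\hat S')$ by at most $2g_{\max}\bar\tau_{\rm ct}/\Lambda$. Thus

$$
C\le1+2g_{\max}\bar\tau_{\rm ct}.
$$

*Averaging over time.* Let $R_k$ be the reward rate per arm on $[t_k,t_{k+1})$. The length of this interval is exponential with rate $\Lambda$ and independent of the past, including $R_k$. So the mean reward per arm up to $t_n$ is $\Lambda^{-1}\sum_{k<n}\mathbb E R_k$.

For $n=\lceil\Lambda T\rceil$ we have $\mathbb E|t_n-T|\le(\sqrt n+1)/\Lambda=o(T)$. As rewards are bounded, the averages over time and over epochs have the same lower limit. Now (7) gives (4), and $V_N^*\le V_1^{\bar\pi^*}$ gives the bound on the optimality gap. ∎

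## C On the definition of the synchronization time

### C.1 Proof of Proposition 1(a)

Let $m=\alpha N$ and $B\sim\mathrm{Binomial}(N,\alpha)$. We use two classical formulas.

- De Moivre's identity [DZ91] states that $\mathbb E|B-m|=2N\alpha(1-\alpha)\,\mathbb P(B=m)$.
- Stirling's formula [Rob55] states that $n!=\sqrt{2\pi n}\,(n/e)^ne^{\theta_n}$ with $\frac1{12n+1}<\theta_n<\frac1{12n}$ for $n\ge1$.

Since $\theta_N<\theta_m$, they give

$$
d_N=\sqrt{\frac{2N\alpha(1-\alpha)}{\pi}}\;e^{\theta_N-\theta_m-\theta_{N-m}}\le\sqrt{\frac N{2\pi}}<0.4\sqrt N. \tag{8}
$$

By (7) and (2), the loss is at most $0.8\,r_{\max}(\bar\tau^\circ+1)/\sqrt N$. This is at most $r_{\max}\bar\tau^\circ/\sqrt N$ when $\bar\tau^\circ\ge4$. ∎

### C.2 Proof of Proposition 1(b)

**The arm.** Take $\alpha=1/2$ and ten states $b_a,u_a,v_a,w_a,z_a$, where $a\in\{0,1\}$. Write $a'=1-a$. The reward is $+1$ when the action equals the subscript of the state, and $-1$ otherwise.

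In the noiseless dynamics, action $a$ leads to $b_{a'}$, with the following exceptions for each $a$:

$$
u_a\xrightarrow{\,a\,}v_a\xrightarrow{\,a\,}b_a,\qquad u_a\xrightarrow{\,a'\,}w_{a'}\xrightarrow{\,a\,}z_{a'}\xrightarrow{\,a\,}b_a.
$$

The kernel $P$ follows these dynamics with probability $1-\delta$, where $\delta=10^{-3}$. Otherwise noise moves the arm to a uniformly random state. All transition probabilities are positive, so the arm is unichain.

Let $\bar\pi$ always play the subscript. It is feasible by the symmetry that exchanges 0 and 1. It is optimal because $V_1^{\bar\pi}=1=r_{\max}$.

**The printed constant is below 3.02.** We show that without noise, two different states merge within three steps, whatever the initial actions. List each pair as (follower, leader).

After one step, neither arm is in a $u$-state. The pair is also not of the form $(w_{a'},v_a)$, because both of those states are entered only from $u_a$. Let $a$ be the leader's subscript at this point, so that both arms play $a$ in the second step.

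- If the follower is not at $w_{a'}$, the second step takes both arms to $b$-states, and the third merges them.
- If the follower is at $w_{a'}$, the leader is not at $v_a$. The second step leads to $(z_{a'},b_{a'})$, and the third takes both arms to $b_a$.

With noise, each block of three steps therefore merges the states with probability at least $(1-\delta)^6$. So SA holds and $\bar\tau^\circ\le3(1-\delta)^{-6}<3.02$.

**The loss exceeds $3.1/\sqrt N$.** Suppose an arm with $S_i(t)=\hat S_i(t)=u_a$ is overridden. Without noise or further overrides, its state-action pairs are as follows.

| | $t$ | $t+1$ | $t+2$ | $t+3$ |
|---|---|---|---|---|
| Virtual | $(u_a,a)$ | $(v_a,a)$ | $(b_a,a)$ | $(b_{a'},a')$ |
| Real | $(u_a,a')$ | $(w_{a'},a)$ | $(z_{a'},a)$ | $(b_a,a')$ |

The real arm earns $-1$ four times, a total loss of 8.

Use the tie-breaking rule that, among arms advised to play $a$, first overrides those with $S_i=\hat S_i=u_a$. Call a step *regular* if only such arms are overridden.

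Given the past, the arms independently land in $(u_a,u_a)$, each with probability at least $c=(\delta/10)^2$. By Chebyshev's inequality, with probability $1-O(1/N)$ there are at least $cN/2$ such arms for each $a$, and $D(t)\le cN/2$. So each step $t\ge1$ is regular with probability $1-O(1/N)$, uniformly in $t$.

Call an override at time $t\ge1$ *clean* if steps $t,\dots,t+3$ are regular and neither state of that arm meets noise in the next three transitions. The expected number of clean overrides at time $t$ is at least $(1-\delta)^6d_N-O(1)$.

After a clean override, the arm is outside the $u$-states at times $t+1$, $t+2$ and $t+3$. By regularity it is not overridden at those times, so it follows the table. In particular, the four-step windows of an arm's clean overrides are disjoint. No reward exceeds $V_1^{\bar\pi}=1$, and hence

$$
V_1^{\bar\pi}-V_N^{\mathrm{FTVA}(\bar\pi)}\ge\frac8N\Big[(1-\delta)^6d_N-O(1)\Big].
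$$

By the equality in (8), $d_N\sim\sqrt{N/(2\pi)}$. Since $8(1-\delta)^6/\sqrt{2\pi}>3.17$, for all large even $N$ the loss exceeds $3.1/\sqrt N$, which is greater than $r_{\max}\bar\tau^\circ/\sqrt N$. ∎
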